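# Sup-norm minimax rates for additive Cox models under a spline eigenvalue condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform estimation of the twice differentiable components of an additive Cox model with $p$ time-independent covariates. At most $s$ covariates are relevant, $s$ is fixed, and $p$ grows at most polynomially in $n$. As in the group Lasso theory of Honda and Yabe, their dependence is restricted only by an eigenvalue condition, with constant $\kappa\in(0,1)$, on splines of dimension $L\sim n^{1/5}$. If $d=\min(p,2s)\ge3$, we show that every estimator is polynomially slower than $n^{-2/5}$ in the worst case. For $d\le4$ or $\kappa\le1/12$ we find the exact minimax exponent, which is an explicit function of $\kappa$ and $d$. The least favorable designs depend on $n$. For every $\epsilon>0$ we also give a fixed design and fixed polynomial components for which the group Lasso has sup-norm error at least $n^{-3/10-\epsilon}$. For time-varying coefficient models with bounded sparsity, we find the exact order of the group Lasso error, and it does not depend on the design.

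## 1. Introduction

Additive and varying coefficient versions of the model of Cox [3] allow flexible covariate effects at one-dimensional rates of convergence; see Huang et al. [12]. The fitted curves are read point by point, so their accuracy in the sup norm matters. In this paper we ask what sup-norm accuracy is possible under the eigenvalue conditions of high-dimensional theory.

We observe $n$ independent copies of $(T_i,\delta_i,X_i)$. Here $T_i=\min\{T_{0i},C_i\}$ is a censored survival time, $\delta_i=I\{T_{0i}\le C_i\}$, and $X_i\in[0,1]^p$. Let $Y_i(t)=I\{T_i\ge t\}$. In the additive model, $N_i(t)=\delta_iI\{T_i\le t\}$ has the compensator
$$d\Lambda_i(t)=Y_i(t)\exp\Big\{\sum_{j=1}^pg_j(X_{ij})\Big\}\lambda_0(t)\,dt,\qquad 0\le t\le1. \tag{1}$$
In the time-varying coefficient model, the exponent is $\sum_jX_{ij}(t)g_j(t)$.

Building on Huang et al. [10], Honda and Yabe [9] proved an oracle inequality for a group Lasso on splines of dimension $L\sim n^{1/5}$. They restrict the dependence among the covariates only through the smallest eigenvalue of an information matrix on that spline space. Their Theorem 1 and Remark 1 state the rate $n^{-2/5}(\log n)^{1/2}$ for time-varying coefficients, in both the $L_2$ norm and the sup norm. Their section 4.2 carries the results over to (1). We refer throughout to the arXiv version of July 2016.

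We prove that in model (1) no estimator has this sup-norm rate under such a condition, once $p\ge3$ and two covariates may be relevant. The numerical value of the eigenvalue constant enters the *exponent* of the minimax rate. For example, take $p=3$, $s\ge2$, and let $\kappa$ be the normalized constant of Assumption E below. Then the minimax rate is
$$n^{-\frac25\cdot\frac{2r}{2r+1}+o(1)},\qquad\text{where } r>2 \text{ solves }\ \frac{(2^{r/2}-2)^2}{2^r+2}=\kappa .$$
Theorem 1 treats polynomially many covariates with bounded sparsity. Theorems 2 and 3 concern the group Lasso itself and show that it behaves differently in the two models.

In the $L_2$ theory of sparse additive models, eigenvalue constants only multiply the rate; see Meier et al. [16] and Koltchinskii and Yuan [13]. The closest sup-norm results are those of Gregory et al. [6] and Lu et al. [14] for additive regression. The former assume an upper bound on bivariate densities, and the latter assume two-sided bounds on trivariate densities. Stone [20] assumes two-sided bounds on the joint density. Instability of additive decompositions without such conditions is known from the theory of sum spaces [18]. We know of no earlier minimax rate whose exponent depends on the eigenvalue constant.

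Our upper bound applies an $L_2$ inequality to signed powers of functions. Matoušek [15] used this device for Poincaré inequalities. An integrability exponent that depends on an ellipticity constant appears in Meyers [17]. Our estimator uses the duality of Donoho [5] between linear estimators and moduli of continuity; see also Cai and Low [2] and Hirshberg and Wager [8]. The new steps are the solution of the extremal problem that gives the exponent and a design that attains it.

Section 2 gives the assumptions and the estimator, and section 3 gives the minimax rate. Section 4 deals with the group Lasso. The proofs are in section 5, and section 6 concludes. Standard facts and the proofs of technical lemmas are in Appendices A and B.

We write $c,C,C_1,\ldots$ for positive constants that do not depend on $n$, and $a_n\sim b_n$ means $c\le a_n/b_n\le C$. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For functions on $[0,1]$, $\|\cdot\|_r$ is the Lebesgue $L_r$ norm and $\|\cdot\|=\|\cdot\|_2$. For $f=(f_1,\ldots,f_p)$ we set
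$$f^+(x)=\sum_jf_j(x_j),\qquad \|f\|_\infty=\max_j\|f_j\|_\infty,\qquad \|f\|^2=\sum_j\|f_j\|^2 .$$
Finally, $w^{\langle a\rangle}={\rm sign}(w)|w|^a$, and $X=(X_1,\ldots,X_p)$ also denotes a generic covariate vector.

## 2. Assumptions and estimation procedure

Let $V_L$ be the span of the $L$ equispaced B-splines of a fixed order at least 2. We fix $s\ge1$ and $\kappa\in(0,1)$. We assume that $p\le n^{c_p}$, that $L\ge c_Ln^{1/5}$, and that
$$d=\min(p,2s)$$
does not depend on $n$.

**Assumption G:** At most $s$ of the $g_j$ are nonzero. They are twice continuously differentiable, $\int_0^1g_j=0$, and $\sum_j\|g_j^{(i)}\|_\infty\le C_g$ for $i=0,1,2$.

**Assumption M:** The marginal densities of the $X_j$ and the baseline hazard $\lambda_0$ take values in $[1/C_M,C_M]$. Given $X_i$, the time $C_i$ is independent of $T_{0i}$, and ${\rm P}(C_i\ge1\mid X_i)\ge1/C_M$.

**Assumption E$(L,\kappa)$:** For all $f_1,\ldots,f_p\in V_L$,
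$${\rm Var}\Big\{\sum_jf_j(X_j)\Big\}\ge\kappa\sum_j{\rm Var}\{f_j(X_j)\}.$$

Independent covariates satisfy this with $\kappa=1$. The matrix ${\rm E}\{\overline\Sigma\}$ of [9] has the quadratic form $\int_0^1\min_c{\rm E}[Y(t)\{f^+(X)-c\}^2]\lambda_0(t)dt$. Under G and M this is of the same order as ${\rm Var}\,f^+(X)$. Thus Assumption E is a normalized form of their condition $\lambda_{\min}({\rm E}\{\overline\Sigma\})\ge c/L$.

Let $\mathcal P_n$ be the class of models (1) that satisfy the three assumptions. For $r>2$, set
$$\rho_n(r)=\max\{n^{-2/5},\,L^{-4r/(2r+1)}\}.$$
Our estimator uses $\rho=C_0\rho_n(r)$ with a large constant $C_0$. It has three steps.

*Pilot.* Let $\mathcal N$ be an $n^{-1/2}$-net, in $\|\cdot\|_\infty$, inside the class of Assumption G. By (A3) in Appendix A we can take $\log\#\mathcal N\le Cn^{1/4}$. Let $\tilde g$ minimize over $\mathcal N$ the negative log partial likelihood
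$$l(f)=-\frac1n\sum_i\int_0^1\log\omega_i(t,f)\,dN_i(t),\qquad \omega_i(t,f)=\frac{Y_i(t)e^{f^+(X_i)}}{\sum_{i'}Y_{i'}(t)e^{f^+(X_{i'})}} .$$

*Weights.* For a set $S$ of $d$ covariates, let $\mathcal D_S$ consist of the twice continuously differentiable $f$ supported on $S$ with $\int f_j=0$ and $\|f_j^{(i)}\|_\infty\le2C_g$ for $i=0,1,2$. Consider an index $\iota=(S,j,x)$ with $j\in S$ and $x\in\{0,1/n,\ldots,1\}$. Let $a^\iota(t)$ be the shortest $a\in\mathbb R^n$ that is supported on $\{i:Y_i(t)=1\}$ and satisfies
$$\sum_ia_i=0,\qquad|a|\le\rho,\qquad\sup_{f\in\mathcal D_S}\Big|f_j(x)-\sum_ia_if^+(X_i)\Big|\le\rho. \tag{2}$$
If no such vector exists, set $a^\iota(t)=0$. These weights are predictable.

*Correction.* Among the $h\in\mathcal N$ with $\|h-\tilde g\|_\infty\le n^{-1/4}$, let $\check g$ minimize $\max_\iota|U_\iota(h)|$, where
$$U_\iota(h)=\sum_i\int_0^1a_i^\iota(t)e^{-h^+(X_i)}dN_i(t).$$

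## 3. Minimax rate

Let $d\ge3$ and $r\ge2$. For an integer $1\le k<d/2$, set $m=d-k$, $\tau=(m/k)^{r/2}$, and
$$R_k(r)=\frac{(k-m/\tau)^2}{k+m/\tau^2},\qquad \widetilde R_k(r)=\frac{km}{d-1}\cdot\frac{(1-1/\tau)^2}{k+m/\tau^2}. \tag{3}$$
Both functions are continuous and strictly increasing. Also $R_k(2)=0$, $R_1\le\widetilde R_1$, $\widetilde R_k<1$, and $R_1(r)\to1$ as $r\to\infty$. Hence there are unique numbers $2<\underline r\le\overline r<\infty$ with
$$\max_kR_k(\underline r)=\kappa,\qquad\max_k\min\{R_k(\overline r),\widetilde R_k(\overline r)\}=\kappa .$$
For $d\le2$ we set $\underline r=\overline r=\infty$.

The first proposition bounds the components of an additive function that is too small to be detected.

**Proposition 1.** *Suppose that Assumptions M and E$(L,\kappa)$ hold and that $2<r<\underline r$. If $f\in\mathcal D_S$ and ${\rm Var}\,f^+(X)\le C_1/n$, then $\|f\|_\infty\le C\rho_n(r)$.*

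The second shows that the components can be nearly this large even when their sum vanishes.

**Proposition 2.** *Let $d\ge3$ and $r>\overline r$. For every $L$ there are a law of $(X_1,\ldots,X_d)$ with uniform marginals that satisfies E$(L,\kappa)$, and a smooth function $f$ with $\int f=0$, such that*
$$\sum_{j=1}^df(X_j)=0\ \text{ a.s.},\qquad\max_{i\le2}\|f^{(i)}\|_\infty\le C,\qquad\|f\|\le CL^{-2},\qquad\|f\|_\infty\ge cL^{-4r/(2r+1)} .$$
*The constants do not depend on $L$.*

**Theorem 1.** *In the setting of section 2, the following statements hold.*

*(i) If $2<r<\underline r$ and $C_0$ is large enough, then*
$$\sup_{\mathcal P_n}{\rm P}\{\|\check g-g\|_\infty>C\rho_n(r)\log n\}\to0 .$$

*(ii) If $d\ge3$ and $r>\overline r$, then for large $n$ every estimator $\hat g$ satisfies*
$$\sup_{\mathcal P_n}{\rm P}\{\|\hat g-g\|_\infty\ge c\rho_n(r)\}\ge1/4 .$$

*(iii) If $d\le4$ or $\kappa\le1/12$, then $\underline r=\overline r$. If in addition $d\ge3$ and $L\sim n^{1/5}$, the minimax rate is therefore $n^{-\gamma+o(1)}$ with*
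$$\gamma=\frac25\cdot\frac{2\underline r}{2\underline r+1}.$$

**Remark 1.** Let $L\sim n^{1/5}$. For $d\le2$, part (i) gives the rate $n^{-2/5+o(1)}$. For $d\ge3$, part (ii) gives a polynomial loss for every $\kappa<1$. Both $\underline r$ and $\overline r$ tend to 2 as $\kappa\to0$ or $d\to\infty$, as one sees by taking $k=1$. The upper and lower exponents then tend to $8/25$. Table 1 gives some exact values. The case $d=4$ is that of two relevant covariates among many.

| $\kappa$ for $d=3$ | $\kappa$ for $d=4$ | $\underline r$ | $\gamma$ |
|---|---|---|---|
| $\to0$ | $\to0$ | $\to2$ | $\to8/25$ |
| $2/9$ | $3/7$ | $4$ | $16/45$ |
| $6/11$ | $48/61$ | $6$ | $24/65$ |
| $\to1$ | $\to1$ | $\to\infty$ | $\to2/5$ |

Table 1: Minimax exponents for $L\sim n^{1/5}$.

**Remark 2.** Weak signals are not the cause of the loss. If $s=p=d\ge3$, the lower bound can use the pair $g^0\pm c(f,\ldots,f)$, where $g^0$ is fixed and has nonzero linear and nonlinear parts. The minimal signal conditions of [9] then hold, and the structure of the model is known.

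Exact non-identifiability is not needed either. Mixing the design with the uniform law, with weight $n^{-2}$, makes the model identifiable and preserves Assumption E. It changes the law of the sample by at most $1/n$ in total variation.

**Remark 3.** The theorem also tells us at which resolution the eigenvalue condition is needed. In case (iii) with $d\ge3$, the rate $n^{-2/5+o(1)}$ is attainable if and only if
$$L\ge n^{1/5+1/(10\underline r)-o(1)} .$$
In all cases $L\ge n^{1/4}$ suffices. In particular, the designs in (ii) must depend on $n$.

## 4. The group Lasso in two models

We now take the tuning of [9]: $L\sim n^{1/5}$ and $\lambda=C_\lambda(n^{-1}\log n)^{1/2}$ with a large constant $C_\lambda$. Set
$$\mu=\lambda\sqrt L\sim n^{-2/5}(\log n)^{1/2}.$$
Let $\phi(x)=\sqrt{12}(x-1/2)$ in the additive model and $\phi=1$ in the time-varying model. Write $f_{cj}=\int f_j\phi$ and $f_{nj}=f_j-f_{cj}\phi$. Their estimator $\hat g$ minimizes
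$$l(f)+\mu\sum_jJ(|f_{cj}|,\|f_{nj}\|)$$
over $f_j\in V_L$, with $\int f_j=0$ in the additive model. Here $l$ is the negative log partial likelihood of the model in question. The penalty is $J(a,b)=a+b$, or $J(a,b)=(a^q+b^q)^{1/q}+b$ with $q>1$. Our results hold for both.

### 4.1. Additive models with a fixed design

By (A1), an $L_2$ error of order $\mu$ implies a sup-norm error of order at most $\mu L^{1/2}\sim n^{-3/10}(\log n)^{1/2}$. For the group Lasso, the exponent in this crude bound cannot be improved, even if the eigenvalue condition holds at all resolutions.

**Theorem 2.** *Let $p=s=3$ and $0<\theta<1/2$. There is a model (1), not depending on $n$, with the following properties.*

*(a) The covariates have uniform marginals and a positive continuous density on $(0,1)^3$. The $g_j$ are polynomials with nonzero linear and nonlinear parts.*

*(b) Assumptions G and M hold, and E$(L,\kappa)$ holds for one $\kappa>0$ and all $L$.*

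*(c) $\|\hat g-g\|=O_p(\mu)$, but $\|\hat g-g\|_\infty\ge c\mu L^\theta$ with probability tending to 1.*

In this model, Theorem 1(i) with $L\ge n^{1/4}$ gives another estimator whose error is $O_p(n^{-2/5}\log n)$.

### 4.2. Time-varying coefficient models

Here the information matrix is banded in time, which prevents both of the preceding effects.

**Theorem 3.** *Consider the time-varying coefficient model under the assumptions of section 2 of [9], including $\lambda_{\min}({\rm E}\{\overline\Sigma\})\ge c/L$. Suppose that $p\le n^{c_p}$ and that the number of relevant covariates is bounded. Set*
$$e_n=\mu\Big\{1+\max_j\frac{\|g_{nj}\|_\infty}{\max(\|g_{nj}\|,\mu)}\Big\}.$$
*Then, with probability tending to 1,*
$$ce_n\le\mu+\sup_t|\hat g(t)-g(t)|_1\le Ce_n .$$

**Remark 4.** If the nonzero $\|g_{nj}\|$ are bounded away from 0, then $e_n\sim\mu$, which confirms the sup-norm rate in [9]. By Remark 2, the additive model has no counterpart of this statement for any estimator.

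In general, (A2) gives $e_n\le C\mu^{4/5}$. This order is reached for $p=1$ and $g_1(t)=\mu+h^2\varphi(t/h)$, where $h=\mu^{2/5}$ and $\varphi\ne0$ is smooth, supported in $(0,1)$, and has integral 0. This function satisfies the assumptions of [9], including the minimal signal conditions. Thus the sup-norm inequality in their Theorem 1 does not hold uniformly under those assumptions. In their notation, the argument given there yields $\eta^*$ in place of $\eta^*/L^{1/2}$. Their $L_2$ bounds are unaffected. Cai [1] found a related loss of local accuracy for thresholding with large blocks.

## 5. Proofs

The lemmas in this section are proved in Appendix B.

**Proof of Proposition 1.** The exponent comes from the following extremal problem.

**Lemma 1.** *For $d\ge3$ and $r>2$,*
$$\max\Big\{\frac{(\sum_jw_j^{\langle r/2\rangle})^2}{\sum_j|w_j|^r}\ :\ w\in\mathbb R^d\setminus\{0\},\ \sum_jw_j=0\Big\}=\max_kR_k(r).$$
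*If some $k\ge2$ attains the maximum on the right, then $\widetilde R_k(r)>1/12$.*

For $d\le2$ the numerator vanishes whenever $\sum_jw_j=0$. So in all cases, since $r<\underline r$, homogeneity and compactness give $\kappa'<\kappa$ and $C$ such that
$$\Big(\sum_jw_j^{\langle r/2\rangle}\Big)^2\le\kappa'\sum_j|w_j|^r+C\Big|\sum_jw_j\Big|^r\qquad(w\in\mathbb R^d). \tag{4}$$

Choose constants $c_j$, $j\in S$, to minimize $\sum_j{\rm E}|f_j(X_j)-c_j|^{r/2+1}$ subject to $\sum_jc_j={\rm E}f^+(X)$. Comparison with $c_j={\rm E}f_j(X_j)$ shows that they are bounded. Put
$$w_j=f_j-c_j,\qquad W_j=w_j^{\langle r/2\rangle},\qquad A^r=\sum_j{\rm E}|w_j(X_j)|^r .$$
We may assume $A>0$. By the Lagrange condition, all the $W_j(X_j)$ have the same mean $\bar w$. Since $\int f_j=0$, we have $\|f_j\|_\infty\le2\|w_j\|_\infty$. Hence (A2) gives
$$\|f\|_\infty^{r+1/2}\le CA^r. \tag{5}$$

The $W_j$ are not splines, but they are close to splines. By Hölder's inequality and (A2),
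$$\|W_j'\|^2\le C\|w_j\|_r^{r-2}\|w_j'\|_r^2\le CA^{r-1}.$$
By (A1), $W_j$ is within $C(L^2A)^{-1/2}A^{r/2}$ of $V_L$ in $L_2$. Applying Assumption E to the approximating splines gives
$${\rm Var}\sum_jW_j(X_j)\ge\kappa(A^r-d\bar w^2)-C(L^2A)^{-1/2}A^r .$$
Add $d^2\bar w^2$ to both sides and use $d^2\ge\kappa d$. This yields
$${\rm E}\Big\{\sum_jW_j(X_j)\Big\}^2\ge\{\kappa-C(L^2A)^{-1/2}\}A^r .$$

Comparing this with (4), we find that either $A\le CL^{-2}$ or
$$A^r\le C\,{\rm E}|f^+(X)-{\rm E}f^+(X)|^r\le C\|f\|_\infty^{r-2}/n .$$
By (5), the first case gives $\|f\|_\infty\le CL^{-4r/(2r+1)}$ and the second gives $\|f\|_\infty\le Cn^{-2/5}$. ∎

**Proof of Proposition 2.** Choose $k$ with $\kappa_1=\min\{R_k(r),\widetilde R_k(r)\}>\kappa$. Set $b=m/k>1$, so that $\tau=b^{r/2}>b$. Let $N$ be the largest integer with $b^{N(2r+1)}\le L^2$. For a small fixed $\epsilon>0$, set
$$\pi_\ell=\epsilon(1-\tau^{-2})\tau^{-2\ell}\quad(0\le\ell\le N),\qquad\pi_{N+1}=0 .$$

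*The design.* Partition $[0,1)$ into intervals $I_{-1},I_0,\ldots,I_N$, where $I_\ell$ has length $(k\pi_\ell+m\pi_{\ell+1})/d$ for $\ell\ge0$. Then $I_{-1}$ has length at least $1-\epsilon$. Divide $I_{-1}$ into $\lceil L/\epsilon\rceil$ equal cells, and regard each other $I_\ell$ as a single cell. We say that the point $x+hu$ of a cell $[x,x+h)$ has phase $u$.

Draw $U$ uniformly from $[0,1)$. Independently of $U$, choose one of the following cases.

- With probability $\pi_\ell$, $0\le\ell\le N$, choose a set $K$ of $k$ indices uniformly. Place $X_j$ in $I_\ell$ for $j\in K$ and in $I_{\ell-1}$ for $j\notin K$. All phases equal $U$.
- With the remaining probability, place every $X_j$ in $I_{-1}$, with phase $U+j/d$ modulo 1.

Each coordinate placed in $I_{-1}$ receives its own independent, uniformly chosen cell. By the choice of the lengths, every $X_j$ is uniform.

*The function.* Take a nonzero smooth $\varphi_0$ supported in $(0,1/d)$, and let $\varphi(u)=\varphi_0(u)-\varphi_0(u-1/d)$. At a point of $I_\ell$ with phase $u$, define
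$$f=L^{-2}(-b)^\ell\varphi(u),\qquad-1\le\ell\le N .$$
This function is smooth and has integral 0. In the first case above, $\sum_jf(X_j)=0$ because $-kb+m=0$. In the second case it vanishes because $\sum_j\varphi(U+j/d\bmod1)=0$.

For $\ell\ge0$, the interval $I_\ell$ has length of order $b^{-r\ell}$. So $f,f',f''$ are bounded on it by $CL^{-2}b^{\ell(2r+1)}\le C$. They are bounded on $I_{-1}$ because its cells have length of order $1/L$. Moreover,
$$\|f\|^2\le CL^{-4}\sum_{\ell\ge-1}(b/\tau)^{2\ell}\le CL^{-4},\qquad\|f\|_\infty\ge cL^{-2}b^N\ge cL^{-4r/(2r+1)} .$$

*The eigenvalue condition.* First let $F_1,\ldots,F_d$ be square integrable and constant on each cell of $I_{-1}$. After subtracting constants, we may assume that they have integral 0 on $I_{-1}$. Write $F_j=A_j+B_j$, where $A_j$ is supported on $I_{-1}$ and $B_j$ vanishes there.

Given the case, $K$ and $U$, the $A_j(X_j)$ are independent and centered, and the $B_j(X_j)$ are fixed. Also $\sum_jB_j(X_j)$ vanishes outside an event of probability at most $\epsilon$. Therefore
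$${\rm Var}\sum_jF_j(X_j)\ge\sum_j\|A_j\|^2+(1-\epsilon){\rm E}\Big\{\sum_jB_j(X_j)\Big\}^2. \tag{6}$$

Fix $U=u$. Write the value of $B_j$ at phase $u$ of $I_\ell$ as $\beta_\ell+\beta_{j\ell}$, where $\sum_j\beta_{j\ell}=0$. Both terms are zero for $\ell=-1$. The mean and variance formulas for sampling without replacement give
$${\rm E}\Big[\Big\{\sum_jB_j(X_j)\Big\}^2\,\Big|\,U=u\Big]=\sum_{\ell=0}^N\pi_\ell\Big\{(k\beta_\ell+m\beta_{\ell-1})^2+\frac{km}{d(d-1)}\sum_j(\beta_{j\ell}-\beta_{j,\ell-1})^2\Big\}.$$
The shift $(\beta_\ell)\mapsto(\beta_{\ell-1})$ has norm at most $1/\tau$ in the $\ell_2$ space with weights $\pi_\ell$. By the triangle inequality, the right side is at least
$$(k-m/\tau)^2\sum_\ell\pi_\ell\beta_\ell^2+\frac{km}{d-1}(1-1/\tau)^2\sum_\ell\frac{\pi_\ell}d\sum_j\beta_{j\ell}^2 .$$
On the other hand,
$$\sum_j{\rm E}\{B_j(X_j)^2\mid U=u\}\le(k+m/\tau^2)\sum_\ell\pi_\ell\Big(\beta_\ell^2+\frac1d\sum_j\beta_{j\ell}^2\Big).$$
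By (3) and (6), we obtain ${\rm Var}\sum_jF_j(X_j)\ge(1-\epsilon)\kappa_1\sum_j{\rm Var}F_j(X_j)$.

Now take any $F\in V_L$, and replace it on each cell of $I_{-1}$ by its average over that cell. By the Poincaré inequality and (A1), the change has $L_2$ norm at most
$$(\epsilon/L)\|F'\|\le C\epsilon\Big\|F-\int F\Big\|,$$
where $C$ depends only on the spline order. Since $\kappa_1>\kappa$, Assumption E$(L,\kappa)$ holds when $\epsilon$ is small enough. ∎

**Proof of Theorem 1.** (i) All events below have probability tending to 1 uniformly over $\mathcal P_n$. Let $\mathcal D=\bigcup_S\mathcal D_S$. This set contains the difference of any two functions that satisfy Assumption G. Define
$$v_n(f)=\min_c\frac1n\sum_iY_i(1)\{f^+(X_i)-c\}^2 .$$

*Step 1: the empirical design.* By (A3), the functions $f^+-c$ with $f\in\mathcal D$ and $|c|\le\|f^+\|_\infty$ have an $n^{-1/2}$-net in the sup norm with at most $\exp(Cn^{1/4})$ elements. For an element $G$, the variables $Y_i(1)G(X_i)^2$ lie in $[0,\|G\|_\infty^2]$ and have mean at least $c\,{\rm E}G(X)^2$. Bernstein's inequality and a union bound give
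$${\rm Var}f^+(X)\le C\{v_n(f)+\|f\|_\infty^2n^{-3/4}+n^{-1}\}\qquad\text{for all }f\in\mathcal D. \tag{7}$$
By (A1), (A2) and Assumption E,
$$\|f\|_\infty^{5/2}\le C\|f\|^2\le C\{{\rm Var}f^+(X)+L^{-4}\}.$$
Together with (7), this shows that
$$v_n(f)\le C_1n^{-3/4}\quad\Longrightarrow\quad\|f\|_\infty\le C_2n^{-3/10}. \tag{8}$$
If $v_n(f)\le1/n$, then (7) and (8) give ${\rm Var}f^+(X)\le C/n$. Proposition 1 then gives $\|f\|_\infty\le\rho$, provided $C_0$ is large. By rescaling,
$$\|f\|_\infty\le\rho+\rho\{nv_n(f)\}^{1/2}\qquad\text{for all }f\in\mathcal D. \tag{9}$$

*Step 2: existence of the weights.* Let $\mathcal B$ be the set of vectors $a$ supported on $\{i:Y_i(1)=1\}$ with $\sum_ia_i=0$ and $|a|\le\rho$. Inequality (9) implies
$$\sup_{f\in\mathcal D_S}\min_{a\in\mathcal B}\Big\{f_j(x)-\sum_ia_if^+(X_i)\Big\}\le\rho .$$
Both sets are convex and $\mathcal B$ is compact, so the minimax theorem allows us to exchange the two operations. Since $\mathcal D_S$ is symmetric, some $a\in\mathcal B$ satisfies (2). Every risk set contains the risk set at time 1. Hence $a^\iota(t)$ satisfies (2) for all $\iota$ and $t$.

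*Step 3: the pilot.* For $h\in\mathcal N$ and a subject at risk, let $H_i(t)=\frac12\log\{\omega_i(t,h)/\omega_i(t,g)\}$. The exponential supermartingale gives
$${\rm E}\exp\Big\{\sum_i\int H_i\,dN_i+\sum_i\int(1-e^{H_i})d\Lambda_i\Big\}\le1 .$$
The first sum equals $n\{l(g)-l(h)\}/2$. Since $\sum_ie^{2H_i}d\Lambda_i=\sum_id\Lambda_i$, the second equals $\frac12\sum_i\int(1-e^{H_i})^2d\Lambda_i$. This is at least $cnv_n(h-g)$, because the $H_i$ are bounded and $2H_i(t)-(h-g)^+(X_i)$ does not depend on $i$. Markov's inequality and a union bound give
$$l(g)-l(h)+cv_n(h-g)\le Cn^{-3/4}\qquad\text{for all }h\in\mathcal N .$$

Let $g^\circ\in\mathcal N$ be within $n^{-1/2}$ of $g$. A Taylor expansion at $g$, whose linear term is a martingale, gives $l(g^\circ)-l(g)=O_p(1/n)$. Since $l(\tilde g)\le l(g^\circ)$, we get $v_n(\tilde g-g)\le Cn^{-3/4}$. By (8), $\|\tilde g-g\|_\infty\le Cn^{-3/10}$. Thus $g^\circ$ is a candidate in the correction step, and all candidates lie within $2n^{-1/4}$ of $g$.

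*Step 4: the correction.* Let $M_\iota(h)$ be $U_\iota(h)$ with $dN_i$ replaced by $dN_i-d\Lambda_i$. There are polynomially many indices $\iota$, so (A4) gives $\max_\iota|M_\iota(g)|\le C\rho\log n$.

Let $h\in\mathcal N$ be within $2n^{-1/4}$ of $g$. We apply (A4) to $M_\iota(h)-M_\iota(g)$ with $B$ and $\sqrt V$ of order $\rho n^{-1/4}$, and with $x=Cn^{1/4}$. This bounds the difference by $C\rho$, simultaneously for all such $h$ and all $\iota$.

Since $\sum_ia_i^\iota=0$ and $|a^\iota|_1\le\rho\sqrt n$,
$$U_\iota(h)-M_\iota(h)=\int_0^1\sum_ia_i^\iota e^{(g-h)^+(X_i)}\lambda_0\,dt=\int_0^1\sum_ia_i^\iota\,(g-h)^+(X_i)\lambda_0\,dt+O(\rho).$$
For $h=g^\circ$ the right side is $O(\rho)$. Hence $\max_\iota|U_\iota(\check g)|\le C\rho\log n$.

Now take $h=\check g$, and let $S$ contain the supports of $g$ and $\check g$. By (2), the right side equals $\{g_j(x)-\check g_j(x)\}\int\lambda_0+O(\rho)$. This proves the bound on the grid. It extends to $[0,1]$ because the derivatives are bounded.

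(ii) Take $\lambda_0=1$ and $C_i=1$. Use the design of Proposition 2 for the first $d$ covariates, and let the others be independent and uniform. Assumption E still holds.

Let $g$ equal $cf$ in its first $\lceil d/2\rceil$ components. Let $g^\dagger$ equal $-cf$ in the next $\lfloor d/2\rfloor$ components. All other components are zero. For small $c$, both satisfy Assumption G. They give the same law of the data, and they are $c\|f\|_\infty$ apart. This gives the lower bound $cL^{-4r/(2r+1)}$, with probability at least $1/2$.

For the bound $cn^{-2/5}$, take independent uniform covariates. Compare $g=0$ with $g_1(x)=ch^2\varphi(x/h)$, where $h=n^{-1/5}$. The Kullback–Leibler divergence between the two samples is at most $Cn\|g_1\|^2\le Cc^2$. Pinsker's inequality completes the two-point argument for small $c$.

(iii) Let $d\ge3$, and choose $k$ with $R_k(\underline r)=\kappa$. If $k=1$, which is the only possibility for $d\le4$, then $\widetilde R_k(\underline r)\ge\kappa$. If $k\ge2$ and $\kappa\le1/12$, Lemma 1 gives the same inequality. Hence $\overline r=\underline r$. ∎

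**Proof of Theorem 2.** Put $\alpha=1-\theta$ and $\nu=1/\alpha\in(1,2)$. Let $\sigma$, $G$ and $\varepsilon$ be independent, with the following laws:

- ${\rm P}(\sigma>x)=x^{-\nu}$ for $x\ge1$;
- $G\in\mathbb R^3$ is centered Gaussian with unit variances and correlations $-1/2$;
- $\varepsilon$ is standard Gaussian in $\mathbb R^3$.

Set $\xi=(\sigma^2-1)^{1/2}G+\varepsilon$ and $X_j=F(\xi_j)$, where $F$ is the distribution function of $\xi_1$. This design has the properties in (a). We take $\lambda_0=1$ and $C_i=1$.

**Lemma 2.** *There is $\kappa>0$ such that ${\rm Var}\sum_jf_j(\xi_j)\ge\kappa\sum_j{\rm Var}f_j(\xi_j)$ for all square integrable $f_j(\xi_j)$.*

*An additive relation outside $L_2$.* Let $w=F^{-1}$. Since ${\rm P}(|\xi_1|>x)\le Cx^{-\nu}$ and ${\rm E}\xi_1^2=\infty$, we have $|w(x)|\le C\min(x,1-x)^{-\alpha}$ and $w\notin L_2$. Since $\sum_jG_j=0$, however,
$$R(X)=\sum_jw(X_j)=\varepsilon_1+\varepsilon_2+\varepsilon_3$$
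is square integrable.

Extend $w$ as a constant outside $[1/L,1-1/L]$. Approximate the resulting monotone function as in (A1), and subtract the mean. This gives $w_L\in V_L$ with
$$\int w_L=0,\qquad\|w_L\|_\infty\le CL^\alpha,\qquad\|w_L-w\|_1\le CL^{-\theta}. \tag{10}$$

*The signal.* For functions $a,b$ of $X$, define the information form
$$\mathcal I(a,b)=\int_0^1{\rm E}\big[Y(t)e^{g^+(X)}\{a(X)-\bar a(t)\}b(X)\big]dt,$$
where $\bar a(t)$ is the mean of $a(X)$ with weight $Y(t)e^{g^+(X)}$. Uniformly under Assumption G,
$$\mathcal I(a,a)\sim{\rm Var}\,a(X),\qquad|\mathcal I(a,b)|\le C\|a\|_\infty{\rm E}|b(X)| .$$
By Lemma 2 and the Riesz theorem, there is a triple $v$ of centered $L_2$ functions such that $\mathcal I(f^+,R-v^+)=0$ for every such triple $f$. Moreover $\|v\|\le C_1$, where $C_1$ does not depend on $g$.

Since $w\in L_1\setminus L_2$, the integral $\int uw$ is unbounded over polynomials $u$ that have $\|u\|=1$ and are orthogonal to $1$ and $\phi$. Take $g_j=\epsilon(\phi+u)$ for $j=1,2,3$. The penalty has gradient $\mu z$ at $g$, where $z_j=a\phi+bu$ with $0<a\le1\le b\le2$. We first choose $u$ with $\int uw$ large, and then $\epsilon$ small. In this way Assumption G holds and
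$$\sum_j\int z_j(w-v_j)\ge1. \tag{11}$$

*The $L_2$ error.* We write $\dot l(g)[f]$ and $\ddot l(g)[f,h]$ for directional derivatives. For fixed $f$ and $h$, the martingale isometry and the variance bound for sample means give
$${\rm E}\,\dot l(g)[f]^2\le\frac{C\|f\|^2}n,\qquad{\rm E}\{\ddot l(g)[f,h]-\mathcal I(f^+,h^+)\}^2\le\frac{C\|f\|_\infty^2\|h\|_\infty^2}n. \tag{12}$$
The elements of an orthonormal basis of the centered splines have sup norm at most $C\sqrt L$. In such a basis, $\ddot l(g)$ therefore differs from $\mathcal I$ by $O_p(L^2/\sqrt n)=o_p(1)$ in Frobenius norm. Its eigenvalues are bounded away from 0 and infinity. They change by at most a constant factor on a sup-norm ball of radius 1 around $g$.

Let $g^*$ be a centered spline with $\|g^*-g\|_\infty\le CL^{-2}$. The gradient of $l$ at $g^*$ has norm $O_p(\sqrt{L/n}+L^{-2})$, and the penalty is $C\mu$-Lipschitz. Since $\mu\sqrt L\to0$, convexity gives, for $\Delta=\hat g-g$,
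$$\|\Delta\|=O_p(\mu),\qquad\|\Delta\|_\infty=O_p(\mu\sqrt L).$$

*The sup-norm error.* Let $v_L$ be the $L_2$ projection of $v$ on the centered splines, and put $\psi_j=w_L-v_{Lj}$. Then $\|v_L-v\|\to0$, $\|\psi\|_\infty\le CL^\alpha$, and $\|\psi\|\le CL^{\alpha/2}$. The penalty has gradient $\mu\hat z$ at $\hat g$, with $\|\hat z-z\|=O_p(\mu)$. The KKT condition, (10) and (11) give
$$\dot l(\hat g)[\psi]=-\mu\sum_j\int\hat z_j\psi_j\le-\mu\{1-o_p(1)\}.$$
On the other hand, a Taylor expansion and (12) give
$$\dot l(\hat g)[\psi]=\mathcal I(\Delta^+,\psi^+)+O_p\big(L^{\alpha/2}n^{-1/2}+\mu L^{1+\alpha}n^{-1/2}+\mu^2L^{1+\alpha}\big).$$
The first remainder is the score at $g$. The second is the Hessian error, bounded by expanding $\hat g-g^*$ in the orthonormal basis. The third is the Taylor remainder $C\|\Delta\|_\infty^2\|\psi\|_\infty$. All three are $o(\mu)$ because $\alpha<1$.

Finally, write
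$$\psi^+(x)=\sum_j(w_L-w)(x_j)+(R-v^+)(x)+(v-v_L)^+(x).$$
The middle term is $\mathcal I$-orthogonal to $\Delta^+$, and the last contributes $o_p(\mu)$. By (10),
$$\mu\{1-o_p(1)\}\le C\|\Delta\|_\infty L^{-\theta}.$$
This proves (c). ∎

**Proof of Theorem 3.** We work on events of probability tending to 1. Let $g^*$ be the spline approximation of [9]. It satisfies $\sum_j\|g_j-g_j^*\|_\infty\le CL^{-2}$, and $g^*_{nj}=0$ whenever $g_{nj}=0$. We may replace $g$ by $g^*$ in the statement. Put $\Delta=\hat g-g^*$. The first assertion of Theorem 1 in [9], with their Propositions 2 and 3, gives
$$\sum_j(|\Delta_{cj}|+\|\Delta_{nj}\|)\le C_1\mu,\qquad\text{and hence}\qquad\sum_j\|\Delta_j\|_\infty\le C\mu\sqrt L. \tag{13}$$

*Linearization.* Let $b_1,\ldots,b_L$ be the B-splines, and let $\overline N=n^{-1}\sum_iN_i$. Let $V_n(t)$ be the covariance matrix of the $X_i(t)$ with weights proportional to $Y_i(t)e^{X_i(t)^Tg(t)}$. Let $S_n(t)$ be the average of these weights, and let $I(t)$ be the population version of $V_nS_n\lambda_0$. The entries of $I(t)$ are bounded. The eigenvalue condition gives $\int f^TIf\ge c\|f\|^2$ for splines $f$.

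By (A4), uniformly in $j$ and $k$, the score at $g$ in the direction $b_k$ of component $j$ is $O(\mu/L)$, and $\int b_k\,d\overline N\le C/L$. Hoeffding's inequality gives ${\rm E}\max_{j,j'}(V_nS_n\lambda_0-I)_{jj'}^2(t)\le C\log n/n$ for each $t$. By Fubini's theorem, the Cauchy–Schwarz inequality and (A4),
$$\max_{j,j',k,k'}\Big|\int b_kb_{k'}(V_n)_{jj'}\,d\overline N-\int b_kb_{k'}I_{jj'}\,dt\Big|=O_p(\mu/L).$$
Expand the KKT condition around $g$, and use (13) and $\mu^2L=o(\mu)$. Uniformly in $k$ and $j\in\mathcal A=\{j:\hat g_{nj}\ne0\}$, we obtain
$$L\int b_k\{(I\Delta)_j+D_j\hat g_{nj}\}=O(\mu),\qquad\text{where }\mu\le D_j\|\hat g_{nj}\|\le2\mu. \tag{14}$$
The subgradient for the constant part is included in $O(\mu)$. By (13) and bounded sparsity,
$$\sum_{j\in\mathcal A}(1+D_j)^{-1}\le C. \tag{15}$$

We use a block version of a result of Demko [4]. See Huang [11] for sup-norm stability of spline regression.

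**Lemma 3.** *Let $M$ be a symmetric block matrix with bounded block bandwidth and with spectrum in $[c,C]$. Then $\max_k|x_k|\le C'\max_k|(Mx)_k|$, where $k$ indexes the blocks. The constant $C'$ does not depend on the number or sizes of the blocks.*

*Upper bound.* Let $\mathcal B=\{j:\|g_{nj}^*\|\ge2C_1\mu\}\subset\mathcal A$, and put $u_j=\hat g_{nj}-I\{j\in\mathcal B\}g_{nj}^*$. Then $u$ is supported on $\mathcal A$, and $\sum_j\|\Delta_j-u_j\|_\infty\le Ce_n$. For $j\in\mathcal B$ we also have $D_j\|g_{nj}^*\|_\infty\le Ce_n$. So (14) becomes
$$L\int b_k\{(Iu)_j+D_ju_j\}=O(e_n).$$
Write $u_j=(1+D_j)^{-1/2}\sum_kx_{jk}b_k$, and divide the $j$th equation by $(1+D_j)^{1/2}$. This gives a symmetric system that is banded in $k$.

Its spectrum is bounded below by the eigenvalue condition and (A1). It is bounded above because $u^TIu\le C|u|_1^2$ and (15) holds. By (15), each block of the right side has norm at most $Ce_n$. Lemma 3 gives $\max_k|x_k|\le Ce_n$. The Cauchy–Schwarz inequality and (15) then give $\sup_t|u(t)|_1\le Ce_n$.

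*Lower bound.* Put $E=\mu+\sup_t|\Delta(t)|_1$. For $j\in\mathcal A$, apply Lemma 3 to the matrix $(L\int b_kb_{k'})$. With (14), this gives $D_j\|\hat g_{nj}\|_\infty\le CE$. By (13), $D_j\ge c\mu/\max(\|g_{nj}^*\|,\mu)$. For every $j$ we also have $\|g_{nj}^*\|_\infty\le\|\hat g_{nj}\|_\infty+2E$. These inequalities give $e_n\le CE$. ∎

## 6. Concluding remarks

With bounded sparsity and strong signals, an eigenvalue condition on the fitted spline space gives the usual sup-norm rate, up to a logarithm, for time-varying coefficients. In additive Cox models with $d\ge3$ it does not, and its constant enters the minimax exponent.

Our two bounds need not coincide when $d\ge5$ and $\kappa>1/12$, and we have not determined the exponent throughout that range. We have not identified the factor $n^{o(1)}$. The estimator of section 2 searches a large net and uses the constants of the class, so it serves only to establish the rate. Models with an index variable are not treated here.

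## Appendix A. Standard facts

**(A1)** (Schumaker [19].) For $f=\sum_k\beta_kb_k\in V_L$, we have $\|f\|^2\sim|\beta|^2/L$ and $\|f\|_\infty\sim\max_k|\beta_k|$. Also $\|f\|_\infty\le C\sqrt L\|f\|$ and $\|f'\|\le CL\|f-\int f\|$. A function $w$ is within $CL^{-1}\|w'\|$ of $V_L$ in $L_2$, and within $CL^{-2}\|w''\|_\infty$ in the sup norm. If $w$ is monotone and $x_k$ lies in the support of $b_k$, then $\sum_kw(x_k)b_k$ is bounded by $\|w\|_\infty$ and is within $CL^{-1}\|w\|_\infty$ of $w$ in $L_1$.

**(A2)** If $\|w\|_\infty+\|w''\|_\infty\le C_1$ and $2\le r<\infty$, then
$$\|w'\|_r^2\le C\|w\|_r,\qquad\|w\|_\infty^{r+1/2}\le C\|w\|_r^r .$$
The first is the Landau–Kolmogorov inequality, which also holds for $r=\infty$. That case shows that $|w|\ge\|w\|_\infty/2$ on an interval of length $c\|w\|_\infty^{1/2}$, which gives the second.

**(A3)** ([22], Theorem 2.7.1.) A bounded subset of $C^2[0,1]$ has an $\epsilon$-net in the sup norm with at most $\exp(C\epsilon^{-1/2})$ elements.

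**(A4)** ([21], Lemma 2.1.) Let the $H_i$ be predictable, with $|H_i|\le B$ and $\sum_i\int H_i^2d\Lambda_i\le V$. With probability at least $1-2e^{-x}$,
$$\Big|\sum_i\int_0^1H_i(dN_i-d\Lambda_i)\Big|\le C(\sqrt{Vx}+Bx).$$

## Appendix B. Proofs of technical lemmas

**Proof of Lemma 1.** A vector with $k$ entries $m/k$ and $m$ entries $-1$ gives the value $R_k(r)$. It is therefore enough to show that a maximizer takes only two values.

Take a maximizer $w$ with $\sum_jw_j^{\langle r/2\rangle}>0$. Its nonpositive entries are equal. Otherwise, replacing them by their mean would increase the numerator and decrease the denominator. In particular, no entry is zero.

Put $\eta=1-2/r\in(0,1)$. Let $z_j=cw_j^{\langle r/2\rangle}$, with $c>0$ chosen so that $\sum_jz_j=\sum_jz_j^2$. Optimizing over the scale shows that $z$ maximizes $\sum_j(2z_j-z_j^2)$ subject to $\sum_jz_j^{\langle1-\eta\rangle}=0$. Set
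$$y_j=\frac{1+\eta}\eta z_j,\qquad n_j=1+\eta-\eta y_j,\qquad\psi(y)=|y|^\eta(1+\eta-\eta y).$$
The Lagrange condition says that all $\psi(y_j)$ are equal. Their common value is positive, because one $y_j$ is negative. Hence $n_j>0$, and $n_jy_j$ is a fixed positive multiple of $y_j^{\langle1-\eta\rangle}$. In particular $\sum_jn_jy_j=0$. The second-order condition reads
$$\sum_j(1/y_j-1)v_j^2\le0\qquad\text{whenever}\qquad\sum_jn_jv_j=0. \tag{16}$$
No value in $(0,1)$ can occur twice, as we see by taking $v=(1,-1)$ on two such entries.

The function $\psi$ increases on $(0,1)$ and decreases on $(1,\infty)$. Suppose that two positive values $y<1<Y$ occur. Let $j_0$ be the index of $y$, and let $-x$ be the negative value. Since $\psi(-u)$ increases in $u>0$ and exceeds $\psi(u)$, we have $x<y$.

For $0<u<1$, the inequality $\eta\,{\rm artanh}\,u\ge{\rm artanh}(\eta u)$ gives $\psi(1+u)\ge\psi(1-u)$. Hence $y+Y\ge2$. For $u>0$,
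$$\psi(e^u)-\psi(e^{-u})=2\{(1+\eta)\sinh(\eta u)-\eta\sinh((1+\eta)u)\}\le0 .$$
Hence $yY\le1$. It follows that
$$\frac{y+x}{Y+x}\le\frac{2y}{Y+y}\le y\le\frac{1-y}{Y-1}. \tag{17}$$

Put $\beta_j=n_jy_j/(1-y_j)$ and
$$\gamma_j=n_j\beta_j=(1/y_j-1)\beta_j^2=\beta_j+\eta n_jy_j .$$
Only $\gamma_{j_0}$ is positive. Using $\sum_jn_jy_j=0$ twice, we obtain
$$\sum_j\gamma_j=\sum_j\beta_j=\frac1{1+x}\sum_{j:\,y_j>0}n_jy_j\frac{y_j+x}{1-y_j}<0 .$$
The last step follows from (17), because $n_jy_j$ is larger at $Y$ than at $y$. Thus $\Gamma=-\sum_{j\ne j_0}\gamma_j$ exceeds $\gamma_{j_0}$.

Take $v_j=\beta_j$ for $j\ne j_0$, and $v_{j_0}=\beta_{j_0}\Gamma/\gamma_{j_0}$. Then $\sum_jn_jv_j=0$, while the form in (16) equals $\Gamma^2/\gamma_{j_0}-\Gamma>0$. This contradiction shows that $w$ takes two values. Since $\sum_jw_j^{\langle r/2\rangle}>0$, the number $k$ of positive entries is less than $d/2$.

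Finally, suppose that $k\ge2$ attains the maximum. The positive value of $y_j$ is then repeated, so it is at least 1. Since $m/k=\tau^{1-\eta}$, this means
$$\frac\eta{1+\eta}\le\frac{\tau(k\tau-m)}{k\tau^2+m}<1-\tau^{-\eta}.$$
Hence $\tau^\eta>1+\eta\ge2^\eta$, so $\tau>2$. Therefore
$$\widetilde R_k(r)=\frac m{d-1}\cdot\frac{(\tau-1)^2}{\tau^2+m/k}>\frac12\cdot\frac{(\tau-1)^2}{\tau^2+\tau}>\frac1{12}.\qquad∎$$

**Proof of Lemma 2.** We use Hermite expansions, as Guo and Zhang [7] do for Gaussian copulas. By density we may assume that the $f_j$ are smooth with compact support.

The variable $u=\log\sigma$ is exponential with rate $\nu$. Given $u$, the vector $\xi/\sigma$ is Gaussian with unit variances and a common correlation $\varrho\in[-1/2,0]$. Let $a_{ji}(u)$ be the $i$th coefficient of $x\mapsto f_j(e^ux)$ in the orthonormal Hermite basis. For $i\ge2$, the $3\times3$ correlation matrix with off-diagonal entries $\varrho^i$ has eigenvalues at least $3/4$. Mehler's formula therefore gives
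$${\rm Var}\sum_jf_j(\xi_j)\ge\frac34\sum_j\sum_{i\ge2}{\rm E}\,a_{ji}(u)^2 .$$

We now drop the index $j$. Gaussian integration by parts gives $a_0'=\sqrt2a_2$ and $a_1'=a_1+\sqrt6a_3$. The Poincaré inequality for the exponential law gives ${\rm Var}\,a_0\le8\nu^{-2}{\rm E}a_2^2$. Integration by parts in $u$ gives
$$-\sqrt6\,{\rm E}(a_1a_3)={\rm E}\{a_1(a_1-a_1')\}=(1-\nu/2){\rm E}a_1^2+\nu a_1(0)^2/2 .$$
Since $\nu<2$, it follows that ${\rm E}a_1^2\le6(1-\nu/2)^{-2}{\rm E}a_3^2$. Consequently
$${\rm Var}f_j(\xi_j)={\rm Var}\,a_0+\sum_{i\ge1}{\rm E}a_i^2\le C\sum_{i\ge2}{\rm E}a_i^2.\qquad∎$$

**Proof of Lemma 3.** Let $w$ be the block bandwidth, and write $M^{-1}=C^{-1}\sum_{i\ge0}(I-M/C)^i$. The $i$th power has block bandwidth at most $iw$ and operator norm at most $(1-c/C)^i$. It therefore multiplies the largest block norm by at most $(2iw+1)^{1/2}(1-c/C)^i$. These bounds are summable. ∎
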